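# Short Proofs for Minimal L2-Consistent Data Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time linear system over a finite horizon, whose state reaches the actuators through a linear encoder and a linear decoder. Aspeel, Bako and Ozay proved two main results for this setting, with the initial state counted as a disturbance. The least number of scalar transmissions compatible with an L2 gain bound is a minimum of the rank over a convex set, and an explicit margin preserves the bound when the input response is factorized only approximately. We give short, self-contained proofs of both results, with the same hypotheses and constants. They rest on one choice of basis and one identity between trajectories. The proof of the second result also covers messages quantized with a bounded relative error.

## I. INTRODUCTION

When sensors and actuators communicate over a network, each transmitted number has a cost, and one would like to know how few suffice for a given performance. For the finite-horizon L2 gain, Aspeel, Bako and Ozay [1] reduce this question to a rank minimization [1, Theorem 1] and bound the effect of truncating its numerical solution [1, Theorem 3]. Their proofs draw on a factorization algorithm and on two theorems of system level synthesis (SLS). This note gives a direct route to both results.

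*1) Related works:* L2-consistent transmission originates in [2], and controllers divided between the sensor and the actuator are studied in [3]. Causal factorization is due to Aspeel, Nylof, Li and Ozay [4], who show by a row-selection algorithm that a controller of rank $r$ can be implemented with $r$ messages. Both [1] and the multi-agent extension [5] quote that theorem. It has an older counterpart, due to Ringrose and published by Erdos [6]: an operator of rank $r$ in a nest algebra is a sum of $r$ rank-one operators of the algebra. We use a basis adapted to starting times, a standard device that also appears in realization theory [7].

The SLS parametrization and its robust version are [8, Theorems 2.1 and 2.2]. Our signal $\mathbf v$ is the internal state of the SLS controller in [8]. The idea of bounding this state through its own dynamics comes from Ho and Doyle [9] and Ho [10], and the use of truncated norms is classical in small-gain arguments.

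*2) Contributions:* The theorems below are those of [1] and keep their numbers. Our contribution is a shorter derivation, which invokes none of the results cited above.

First, we give time stamps to the messages, so that the encoder and the decoder are causal matrices like any others. Entrywise checks of causality then reduce to the fact that a product of causal matrices is causal. Second, we obtain the decoder as a basis of the range of the controller, so there is no algorithm to verify. Third, we replace both SLS theorems by one identity, obtained by a subtraction and valid for every input sequence. As a by-product, the robustness bound extends to quantization with a bounded relative error.

*3) Notation:* We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\otimes$ for the Kronecker product. Row $l$ of $\mathbf X$ is $\mathbf X_{l,:}$, and its first $l$ rows form $\mathbf X_{1:l,:}$. A matrix product with inner dimension zero is a zero matrix.

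## II. PROBLEM STATEMENT

The plant is
$$
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad t=0,\dots,T-1, \tag{1}
$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $w_t\in\mathbb R^{n_w}$. A controller sends $r$ scalar messages at times $0\le t_1\le\dots\le t_r\le T$ and operates by
$$
m_k=\sum_{\tau\le t_k}e_{(k,\tau)}^\top x_\tau,\qquad u_t=\sum_{k:\,t_k\le t}d_{(t,k)}m_k. \tag{2}
$$
Given $\gamma\ge0$ and symmetric positive semidefinite $Q$ and $R$, we require that, for every initial state and disturbance,
$$
\sum_{t=0}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\le\gamma^2\Big(\|x_0\|^2+\sum_{t=0}^{T-1}\|w_t\|^2\Big). \tag{3}
$$

**Problem 1.** Minimize $r$ over the controllers (2) whose closed loop with (1) satisfies (3).

Stack the states and inputs at times $0,\dots,T$ into $\mathbf x$ and $\mathbf u$, the messages into $\mathbf m$, and $x_0,w_0,\dots,w_{T-1}$ into $\mathbf w$. Let $\mathcal A=I_{T+1}\otimes A$, and define $\mathcal B,\mathcal Q,\mathcal R$ in the same way. Put
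$$
\mathcal D=\operatorname{blkdiag}(I_{n_x},I_T\otimes D),\qquad \mathcal W=\operatorname{blkdiag}(\mathcal Q^{1/2},\mathcal R^{1/2}),
$$
and let $Z$ be the delay $(x_0,\dots,x_T)\mapsto(0,x_0,\dots,x_{T-1})$. Then (1) becomes
$$
\mathbf x=Z\mathcal A\mathbf x+Z\mathcal B\mathbf u+\mathcal D\mathbf w, \tag{4}
$$
and (3) becomes $\left\|\mathcal W\begin{bmatrix}\mathbf x\\ \mathbf u\end{bmatrix}\right\|\le\gamma\|\mathbf w\|$.

**Remark 1.** Inequality (3) is the gain condition in the matrix form [1, (10)], which is the one used in the proofs of [1]. The display [1, (3)] omits $\|x_0\|^2$. Read literally, with $x_0$ arbitrary and all $w_t=0$, it would force $Q=0$.

## III. REDUCTION TO RANK MINIMIZATION

Subsection III-A counts the messages needed for a given feedback law. Subsection III-B derives the trajectory identity and the first main theorem.

### A. Messages as a signal

A *signal* is a vector whose entries carry time stamps in $\{0,\dots,T\}$. The entries of $x_t$ and $u_t$ are stamped $t$, and the message $m_k$ is stamped $t_k$. We write $\|\mathbf s\|_t$ for the norm of the part of $\mathbf s$ stamped at most $t$. Thus $\|\mathbf s\|_{-1}=0$ and $\|\mathbf s\|_T=\|\mathbf s\|$.

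A matrix between signals is *causal* if its $(i,j)$ entry vanishes whenever input $j$ is stamped later than output $i$. In other words, the output up to any time depends only on the input up to that time. For matrices acting between states and control inputs, this means block-lower triangular. Three facts follow from the definition.

- **(C1)** Sums, differences and products of causal matrices are causal.
- **(C2)** If $\mathbf X$ is causal, then $\|\mathbf X\mathbf s\|_t\le\|\mathbf X\|\,\|\mathbf s\|_t$. Indeed, setting the entries of $\mathbf s$ later than $t$ to zero does not change the left side.
- **(C3)** If $\mathbf X$ is causal from states to states, then $I\pm Z\mathbf X$ is lower triangular with unit diagonal, so it has a causal inverse.

The controllers (2) are exactly the laws $\mathbf m=\mathbf E\mathbf x$, $\mathbf u=\mathbf D\mathbf m$ with $\mathbf D$ and $\mathbf E$ causal. The blocks of these matrices are the $d_{(t,k)}$ and $e_{(k,\tau)}^\top$, and their causality is [1, Constraint 1].

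**Definition 1** ([4]). Let $\mathbf X$ be a causal matrix from states to control inputs. A *causal factorization* of $\mathbf X$ with *band* $r$ is a pair $(\mathbf D,\mathbf E)$ with inner dimension $r$ such that $\mathbf X=\mathbf D\mathbf E$ and both factors are causal for some message stamps $t_1\le\dots\le t_r$.

**Lemma 1** (cf. [4, Theorem 1]). *The least band of a causal factorization of $\mathbf X$ is $\operatorname{rank}\mathbf X$.*

*Proof.* No factorization has inner dimension below the rank. To attain it, let $V_t$ be the space of vectors in $\operatorname{range}\mathbf X$ that vanish before time $t$. Take a basis of $V_T$ and extend it successively to $V_{T-1},\dots,V_0=\operatorname{range}\mathbf X$, stamping each vector with the index at which it enters. List these vectors by nondecreasing stamp as the columns of $\mathbf D$, and define $\mathbf E$ by $\mathbf X=\mathbf D\mathbf E$.

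A basis vector stamped $t$ lies in $V_t$, so $\mathbf D$ is causal. A column of $\mathbf X$ stamped $\tau$ lies in $V_\tau$ and therefore involves only basis vectors stamped $\tau$ or later, so $\mathbf E$ is causal. ∎

### B. A trajectory identity

As in [1], [8], the decision variable is $\Phi=\begin{bmatrix}\Phi_x\\ \Phi_u\end{bmatrix}$, where $\Phi_x$ maps states to states and $\Phi_u$ maps states to control inputs. We call $\Phi$ a *response* if both blocks are causal and
$$
\Phi_x=Z\mathcal A\Phi_x+Z\mathcal B\Phi_u+I. \tag{5}
$$
This is the affine constraint [1, (9)].

**Lemma 2.** *Let $\Phi$ be a response. Then $\Phi_x$ has a causal inverse. Along any trajectory of (4), the signal $\mathbf v=\Phi_x^{-1}\mathbf x$ satisfies*
$$
\mathbf v=\mathcal D\mathbf w+Z\mathcal B(\mathbf u-\Phi_u\mathbf v). \tag{6}
$$

*Proof.* The first claim follows from (5) and (C3). Applying (5) to $\mathbf v$ gives $\mathbf x=Z\mathcal A\mathbf x+Z\mathcal B\Phi_u\mathbf v+\mathbf v$. Subtract (4). ∎

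The first main theorem concerns the case where the last term of (6) vanishes.

**Theorem 1** ([1, Theorem 1]). *Problem 1 is feasible if and only if*
$$
\min\ \operatorname{rank}\Phi_u\quad\text{over responses }\Phi\text{ with }\|\mathcal W\Phi\mathcal D\|\le\gamma \tag{7}
$$
*is feasible, and the optimal values agree. If $\Phi$ solves (7), then $\mathbf K=\Phi_u\Phi_x^{-1}$ has a causal factorization with band $\operatorname{rank}\Phi_u$. Every such factorization gives optimal transmission times, encoder and decoder for Problem 1.*

*Proof.* The relation $\Phi_u=\mathbf K\Phi_x$ matches responses one-to-one with causal matrices $\mathbf K$. Indeed, a response determines $\mathbf K=\Phi_u\Phi_x^{-1}$. Conversely, given $\mathbf K$, equation (5) reads $(I-Z(\mathcal A+\mathcal B\mathbf K))\Phi_x=I$, which determines a causal $\Phi_x$ by (C3).

For a matched pair, the law $\mathbf u=\mathbf K\mathbf x$ reads $\mathbf u=\Phi_u\mathbf v$. Then (6) gives $\mathbf v=\mathcal D\mathbf w$, so the stacked trajectory is $\Phi\mathcal D\mathbf w$. Hence (3) holds if and only if $\|\mathcal W\Phi\mathcal D\|\le\gamma$.

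Every controller (2) implements a causal $\mathbf K=\mathbf D\mathbf E$. By Lemma 1, the least number of messages implementing $\mathbf K$ is $\operatorname{rank}\mathbf K=\operatorname{rank}\Phi_u$. Minimizing over the matched pairs that meet the gain bound proves all the claims. ∎

The feasible set of (7) is convex, since it is defined by affine constraints and a norm bound.

## IV. FROM EXACT TO APPROXIMATE FACTORIZATION

Numerical solutions of (7) tend to be only approximately of low rank, so [1] allows an error in the factorization. Subsection IV-A recalls this notion, and Subsection IV-B proves the second main theorem.

### A. Factorization with an error

**Definition 2** ([1]). For $\epsilon\ge0$, an *$\epsilon$-causal factorization* is a pair as in Definition 1, with $\mathbf X=\mathbf D\mathbf E$ relaxed to $\|\mathbf X-\mathbf D\mathbf E\|\le\epsilon$.

Algorithm 1 of [1] builds such a pair. It starts with $\mathbf D$ and $\mathbf E$ empty and visits the rows $l=1,2,\dots$ of $\mathbf X$. If some row vector $d$ passes the test
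$$
\left\|\mathbf X_{1:l,:}-\begin{bmatrix}\mathbf D\\ d\end{bmatrix}\mathbf E\right\|\le\epsilon,
$$
it appends such a $d$ to $\mathbf D$. Otherwise it creates a message, by appending $\mathbf X_{l,:}$ to $\mathbf E$ and replacing $\mathbf D$ with $\begin{bmatrix}\mathbf D&0\\0&1\end{bmatrix}$.

Neither main theorem depends on this algorithm. For completeness we verify it, following the argument of [1] with stamps in place of indices.

**Theorem 2** ([1, Theorem 2]). *For causal $\mathbf X$, the output is an $\epsilon$-causal factorization. Its band is $\operatorname{rank}\mathbf X$ when $\epsilon=0$, and zero when $\epsilon\ge\|\mathbf X\|$.*

*Proof.* Give each message the stamp of the row that created it. Then $\mathbf E$ is causal because it consists of rows of $\mathbf X$ with their own stamps, and $\mathbf D$ is causal because each column vanishes above the row that created it. At each step the residual either passes the test or gains a zero row, so its norm never exceeds $\epsilon$.

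When $\epsilon=0$, a row creates a message exactly when it is outside the row space of $\mathbf E$, so the final rows of $\mathbf E$ are a basis of the row space of $\mathbf X$. When $\epsilon\ge\|\mathbf X\|$, every test passes with $\mathbf E$ empty. ∎

### B. Effect on the L2 gain

The second main theorem concerns the case where the last term of (6) is bounded relative to $\mathbf v$. For $\epsilon\ge0$, set
$$
\alpha_\epsilon=\epsilon\|\mathcal R^{1/2}\|,\qquad \beta_\epsilon=\|\mathcal D\|\sum_{t=0}^T\big(\epsilon\|Z\mathcal B\|\big)^t.
$$
Here $0^0=1$, so $\beta_\epsilon\ge\|\mathcal D\|\ge1$.

**Theorem 3** ([1, Theorem 3]). *Let $\Phi$ be a response with*
$$
\|\mathcal W\Phi\|\le\gamma/\beta_\epsilon-\alpha_\epsilon, \tag{8}
$$
*and let $(\mathbf D,\mathbf E)$ be any $\epsilon$-causal factorization of $\Phi_u$. Then $(\mathbf D,\mathbf E\Phi_x^{-1})$ is a causal factorization of $\mathbf K=\mathbf D\mathbf E\Phi_x^{-1}$ with the same transmission times, and the law $\mathbf u=\mathbf K\mathbf x$ satisfies (3).*

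*Proof.* The encoder $\mathbf E\Phi_x^{-1}$ is a product of causal matrices, which proves the first claim. In closed loop, $\boldsymbol\delta=\mathbf u-\Phi_u\mathbf v$ equals $(\mathbf D\mathbf E-\Phi_u)\mathbf v$. By (C1) and (C2),
$$
\|\boldsymbol\delta\|_t\le\epsilon\|\mathbf v\|_t\quad\text{for all }t. \tag{9}
$$
Since $Z\mathcal B$ delays by one step, (6) and (9) give
$$
\|\mathbf v\|_t\le\|\mathcal D\|\,\|\mathbf w\|+\epsilon\|Z\mathcal B\|\,\|\mathbf v\|_{t-1},\qquad t=0,\dots,T.
$$
Iterating from $\|\mathbf v\|_{-1}=0$ yields $\|\mathbf v\|\le\beta_\epsilon\|\mathbf w\|$. Therefore, by (9) and (8),
$$
\left\|\mathcal W\begin{bmatrix}\mathbf x\\ \mathbf u\end{bmatrix}\right\|
=\left\|\mathcal W\Phi\mathbf v+\begin{bmatrix}0\\ \mathcal R^{1/2}\boldsymbol\delta\end{bmatrix}\right\|
\le\big(\|\mathcal W\Phi\|+\alpha_\epsilon\big)\|\mathbf v\|\le\gamma\|\mathbf w\|.\qquad ∎
$$

The gain estimate uses the controller only through (9), so the error need not be linear.

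**Corollary 1.** *Let $\Phi$ be a response satisfying (8), and let $(\mathbf D,\mathbf E)$ be an $\epsilon_0$-causal factorization of $\Phi_u$. Let $q:\mathbb R\to\mathbb R$ satisfy $|q(s)-s|\le\eta|s|$ for all $s$, where $\epsilon_0+\eta\|\mathbf D\|\|\mathbf E\|\le\epsilon$. Then the controller $\mathbf m=\mathbf E\Phi_x^{-1}\mathbf x$, $\mathbf u=\mathbf D\,q(\mathbf m)$, with $q$ applied entrywise, satisfies (3).*

*Proof.* Here $\mathbf m=\mathbf E\mathbf v$ and $\boldsymbol\delta=(\mathbf D\mathbf E-\Phi_u)\mathbf v+\mathbf D(q(\mathbf m)-\mathbf m)$. By (C2), $\|\boldsymbol\delta\|_t\le(\epsilon_0+\eta\|\mathbf D\|\|\mathbf E\|)\|\mathbf v\|_t$, so (9) holds. ∎

## V. COMPARISON WITH EXISTING PROOFS

The table lists the supporting results behind the two main theorems in [1], together with what replaces them here.

| Step | In [1] | Here |
|---|---|---|
| Rank-many messages suffice | The algorithm of [4] and its entrywise verification | One choice of basis |
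| Closed loop of the exact controller | [8, Theorem 2.1] | (C3) and identity (6) |
| Closed loop of the truncated controller | [8, Theorem 2.2] | The same identity (6) |
| Causality of $\mathbf E\Phi_x^{-1}$ | [1, Lemma 3], by cases in a double sum | A product of causal matrices |
| The constant $\beta_\epsilon$ | Series expansion of the perturbed inverse | A scalar recursion |

Two steps are unchanged from [1]: the equality $\operatorname{rank}\mathbf K=\operatorname{rank}\Phi_u$ and the final triangle inequality. The matching of $\mathbf K$ with $\Phi$ is the usual one from [8].

The closest precedent for our proof of Theorem 3 is [10, Theorem IV.2]. That result concerns infinite-horizon stability of nonlinear systems and requires a residual of gain below one. The finite recursion above needs no such condition and gives the constant of [1] for every value of $\epsilon\|Z\mathcal B\|$.

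## VI. CONCLUSIONS AND FUTURE WORKS

Once the messages are treated as a signal, both main theorems of [1] follow from an adapted basis and identity (6). The same argument covers quantization with a bounded relative error. It does not make the rank minimization (7) easier to solve.

Condition (9) involves only quantities that the sensor can compute online. A natural next step is to study the number of transmissions obtained by using it as a triggering rule.
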